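# Tracking Latent Linear Dynamics through a Drifting High-dimensional Observer: A Sharp Threshold and Lifetime Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long the state of a linear system can be decoded from $n$ noisy sensors when the observation matrix is calibrated once and then drifts. The latent system is known, stable and of fixed dimension, with nondegenerate Gaussian process noise. The observation noise is standard Gaussian. The entries of the observation matrix are independent Ornstein–Uhlenbeck processes with time constant $\tau=\alpha n$, where $\alpha$ is fixed.

Each irreducible component of the dynamics has a sharp threshold $\alpha\rho=1$, where $\rho$ is the top eigenvalue of $\sum_h\gamma_h\otimes\gamma_h$ and the $\gamma_h$ are its autocovariances. Below the threshold, the best decoder keeps a small constant correlation with the component for only $\Theta(n)$ steps. Above it, this lifetime is $\Theta(n^2)$ if a continuous symmetry of the dynamics moves the component. Otherwise it is $e^{\Theta(n)}$, which is the generic case. One unsupervised algorithm attains both lifetimes with $O(n)$ amortized operations per step. For large $\alpha$ and times well inside these horizons, a refinement tracks the observation matrix at the optimal rate $\alpha^{-1/4}$.

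## 1 Introduction

Recordings from large sensor arrays are often explained by a few latent variables. Zhang, Talebi and Li (2024) studied the linear version of this model, in which an $r$-dimensional state is seen through an observer $C\in\mathbb R^{n\times r}$ with $n\gg r$. They showed that identification to accuracy $\epsilon$ needs order $n/\epsilon^2$ samples, and that the observer causes this cost. Motivated by long-term neural recordings, they proposed to pay it once and reuse the observer across datasets.

Such reuse assumes that the observer stays fixed. In long recordings, however, the latent dynamics can persist while the recorded neurons change (Gallego et al., 2020), and the responses of individual neurons drift (Marks and Goard, 2021). We therefore consider

$$
x_{t+1}=Ax_t+w_t,\qquad y_t=C_tx_t+\eta_t,\qquad C_{t+1}=aC_t+\sqrt{1-a^2}\,Z_t, \tag{1}
$$

where $a=e^{-1/\tau}$ and the $Z_t$ are independent Gaussian matrices. Calibration reveals the dynamics and $C_0$. Afterwards only $y_t$ is recorded. A decoder that never adapts fails after order $\tau$ steps. An adaptive decoder must learn from its own outputs, so its errors can accumulate.

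*How long can a single calibration be made to last?*

**Contributions.** We answer this question for $\tau=\alpha n$ under Assumption 2.1, apart from the critical value of $\alpha$. The latent process splits into independent irreducible components $V$, each with an explicit strength $\rho_V$. The time for which a small constant correlation with $V$ can be maintained is as follows.

| Drift | Symmetry | Optimal lifetime |
|---|---|---|
| $\alpha\rho_V<1$ | any | $\Theta(n)$ |
| $\alpha\rho_V>1$ | a continuous symmetry moves $V$ | $\Theta(n^2)$ |
| $\alpha\rho_V>1$ | no continuous symmetry moves $V$ | $e^{\Theta(n)}$ |

Algorithm 1 attains the last two rows (Theorem 3.2). No decoder improves on any row, whatever its running time (Theorems 4.1 and 4.2). Thus, for generic dynamics, an arbitrarily small relative change in the drift rate can turn a linear lifetime into an exponential one.

For slow drift and times well inside the lifetime, the observer can be tracked with error of order $(n/\tau)^{1/4}$. This rate is optimal even when all latent states are revealed (Theorem 5.1). The requirement $\tau\gtrsim n/\epsilon^4$ is therefore the counterpart of the static cost $n/\epsilon^2$.

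*Notations:* We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{L^q}$ for moment norms. The entrywise product is $\circ$, and $[N]=\{1,\dots,N\}$. Constants $K,c>0$ may change between lines. They may depend on $A,\Sigma_w,\alpha$ and fixed algorithm parameters, but not on $n$ or $t$. All results are for sufficiently large $n$.

### 1.1 Other Related Works

**Unsupervised Recalibration.** Neural decoders have been stabilized by aligning latent spaces (Degenhart et al., 2020) or latent dynamics (Karpowicz et al., 2025). Wilson et al. (2025) report that distribution matching can fail over long periods. Rule and O'Leary (2022) propose self-healing readouts and discuss their residual drift along symmetries. Nonnenmacher et al. (2017) use temporal correlations to fix latent coordinates across recordings. These works suggest the mechanisms studied here, but do not give matching lifetime bounds.

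**Subspace Tracking.** Narayanamurthy and Vaswani (2018) and Bienstock et al. (2022) give near-optimal guarantees for piecewise constant and adversarially moving subspaces. Their results concern the column space and hold up to constant or logarithmic factors. A decoder also needs the correct basis within that space. The loss of this basis sets the lifetime above our threshold.

**Sharp Thresholds.** Thresholds for static spikes go back to Baik et al. (2005), with recent multi-view versions by Yang et al. (2026) and Du et al. (2026). The closest dynamic result we know is that of Ghasemian et al. (2016) for evolving communities. Their threshold contains the same factor $(1+a^2)/(1-a^2)$ that underlies ours. They derive it from tree reconstruction and conjecture the impossibility direction.

**Techniques.** We use self-avoiding walk estimators (Hopkins and Steurer, 2017), second-moment bounds for spiked models (Perry et al., 2018), and Perron–Frobenius theory for positive maps (Evans and Høegh-Krohn, 1978). The slow-rotation argument is due to Mermin and Wagner (1966). See Abbe et al. (2018) for a statistical analogue.

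## 2 Preliminaries and the Problem Setup

**Assumption 2.1.** In (1), $r,A,\Sigma_w$ and $\alpha=\tau/n>0$ are fixed. The spectral radius of $A$ is below one, $w_t\sim\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$, and $x_0$ has the stationary law. Also $\eta_t\sim\mathcal N(0,I_n)$, and the entries of $C_0$ and $Z_t$ are $\mathcal N(0,1/n)$. All these variables are independent.

Unrecorded white Gaussian inputs can be absorbed into $w_t$. Any positive isotropic noise level reduces to one by rescaling. The normalization $\mathbb EC_t^\top C_t=I$ fixes the latent coordinates up to an orthogonal map.

Write $z_t=(C_t,x_t)$, a stationary Gaussian Markov chain. Let $\mathcal F_t$ be generated by $(z_s,\eta_s)_{s\le t}$.

**Drifting Observer Tracking Problem.** The learner knows $(A,\Sigma_w,\tau)$ and has the data $\mathcal D_t=(z_0,y_1,\dots,y_t)$. For a unit vector $v$, define the optimal accuracy and the lifetime by

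$$
R_t(v)=\frac{\operatorname{Var}\big(\mathbb E[v^\top x_t\mid\mathcal D_t]\big)}{\operatorname{Var}(v^\top x_t)},\qquad T_\epsilon(v)=\inf\{t:R_t(v)<\epsilon\}.
$$

Thus $R_t(v)$ is the largest squared correlation that any decoder has with $v^\top x_t$. It is nonincreasing in $t$, because revealing $z_s$ restarts the problem and gives $R_t\le R_{t-s}$.

Let $\Gamma_h=\mathbb E\,x_{t+h}x_t^\top$, so that $\Gamma_{-h}=\Gamma_h^\top$. Let $\mathcal C$ be the algebra of matrices commuting with every $\Gamma_h$. Its orthogonal elements are exactly the orthogonal maps that preserve the law of the latent process.

**Definition 2.2.** A *component* is a minimal nonzero subspace $V$ invariant under every $\Gamma_h$. It is *soft* if $JV\ne\{0\}$ for some skew-symmetric $J\in\mathcal C$, and *rigid* otherwise. For an orthonormal basis $\Phi\in\mathbb R^{r\times d}$ of $V$, put $\gamma_h=\Phi^\top\Gamma_h\Phi$. The *strength* $\rho_V$ is the largest eigenvalue of the self-adjoint map

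$$
\Psi_V(M)=\sum_{h\in\mathbb Z}\gamma_hM\gamma_h^\top,\qquad M\in\mathbb R^{d\times d}.
$$

The orthogonal complement of an invariant subspace is invariant. Hence $\mathbb R^r$ is an orthogonal sum of components, and these carry independent processes. If $\Gamma_0$ has distinct eigenvalues, every matrix in $\mathcal C$ is symmetric and all components are rigid.

## 3 Tracking with Self-Avoiding Walks

Fix a component $V$. The following lemma, proved in Appendix A.2, describes which errors can be corrected from unlabeled data.

**Lemma 3.1.**

(a) There is $P\succ0$ with $\|P\|_F=1$ and $\Psi_V(P)=\rho_VP$.

(b) Let $\mathcal E=\{Q\Phi P:Q\in\mathcal C\}\subseteq\mathbb R^{r\times d}$. The orthogonal projection onto $\mathcal E$ is a finite sum
$$
\Pi(M)=\sum_w\Gamma_{h_p}\cdots\Gamma_{h_1}M\Theta_w
$$
over nonempty words $w=(h_1,\dots,h_p)$, with $\Theta_w\in\mathbb R^{d\times d}$.

(c) If $V$ is rigid, then $\mathcal E=\mathbb R\,\Phi P$. If $V$ is soft, there is a skew-symmetric $J\in\mathcal C$ with $e^{2J}=I$ and $e^J\Phi=-\Phi$.

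### 3.1 The Proposed Algorithm

Split the sensors into $N$ groups of sizes $n_b=n/N+O(1)$, and let $I_b$ project onto group $b$. For a window $Y=[y_1\cdots y_\ell]$ and $s,t\in[\ell]$, define

$$
\Lambda_{st}=a^{|s-t|}\mathbf 1\{s\ne t\},\qquad H_b=\tfrac1n\,\Lambda\circ(Y^\top I_bY),
$$
$$
\mathcal K_{st}=a^{2|s-t|},\qquad D_{\rm in}=\operatorname{diag}(a^s),\qquad D_{\rm out}=\operatorname{diag}(a^{\ell-s}).
$$

A *filter* is an exponentially decaying sequence $F=(F_h)_{h\in\mathbb Z}$ of $d\times d$ matrices. It acts on the rows of $W\in\mathbb R^{\ell\times d}$ by $(FW)_t=\sum_sW_sF_{t-s}$. For a list $\mathbf F=(F^1,\dots,F^k)$ with $k<N$, and $U\in\mathbb R^{n\times d}$, put

$$
\mathcal P_{\mathbf F}(U)=\frac1{n\bar\kappa_k}\sum_{\substack{b_0,\dots,b_k\\ \text{distinct}}}I_{b_k}YD_{\rm out}F^kH_{b_{k-1}}\cdots H_{b_1}F^1D_{\rm in}Y^\top I_{b_0}U. \tag{2}
$$

Operations are applied from right to left. The normalization is

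$$
\kappa_k=n^{-k}\sum_{t\in[\ell]^k}a^{2t_1}\mathcal K_{t_1t_2}\cdots\mathcal K_{t_{k-1}t_k}a^{2(\ell-t_k)},\qquad \bar\kappa_k=\kappa_k\prod_{i=1}^k\Big(1-\frac iN\Big).
$$

For each word $w=(h_1,\dots,h_p)$ in Lemma 3.1(b), form a list $\mathbf F_w$ as follows. For $i\le p$, the $i$-th filter is supported at lag $h_i$. Its value is $\Theta_w$ for $i=1$ and $I_d$ otherwise. Then append $k_*$ copies of the filter $(\gamma_h^\top/\rho_V)_h$. Let $p_*$ be the largest word length.

> **Algorithm 1 (Walk-Track)**
>
> **Inputs:** $C_0$, the component $V$, and parameters $L,k_*\ge1$.
>
> 1. Set $\ell=\lceil L\tau\rceil$, $N=2(k_*+p_*)^2$ and $\operatorname{nrm}(U)=U/\max\{\frac14,\|U\|_F\}$.
> 2. Initialize $U_0=\operatorname{nrm}(C_0\Phi P)$.
> 3. For $j=0,1,\dots$:
>    - Output $\hat x_t=\Phi P^{-1}U_j^\top y_t$ for $j\ell<t\le(j+1)\ell$.
>    - Using these $\ell$ observations, set $U_{j+1}=\operatorname{nrm}\big(\sum_w\mathcal P_{\mathbf F_w}(U_j)\big)$.

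### 3.2 Lifetime of the Algorithm

**Theorem 3.2.** Suppose Assumption 2.1 holds and $\alpha\rho_V>1$. There are parameters $L,k_*$ and constants $\epsilon_0,c>0$, independent of $n$, such that for every unit $v\in V$,

$$
\operatorname{corr}(v^\top\hat x_t,v^\top x_t)\ge\sqrt{\epsilon_0}
\quad\text{for }1\le t\le
\begin{cases}cn^2,&V\text{ soft},\\ e^{cn},&V\text{ rigid}.\end{cases}
$$

The algorithm uses $O(n)$ amortized arithmetic operations per time step.

**Remark 3.3 (Inexact calibration).** For rigid $V$, calibration need only be accurate to a constant. Build the tracker from a nominal pair $(A,\Sigma_w)$ satisfying the theorem. There is $\delta_0>0$, independent of $n$, such that the conclusion persists when the true pair is within $\delta_0$ of it. The tracker may also start from any $\mathcal F_0$-measurable estimate within $\delta_0$ of $C_0$.

### 3.3 Proof Ideas of Theorem 3.2

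Define the gain and the energy of a list of filters by

$$
\Psi_{\mathbf F}(M)=\sum_{h\in\mathbb Z^k}\Gamma_{h_k}\cdots\Gamma_{h_1}MF^1_{h_1}\cdots F^k_{h_k},\qquad
\operatorname{en}(\mathbf F)=\sum_{h\in\mathbb Z^k}\|F^1_{h_1}\cdots F^k_{h_k}\|_F^2.
$$

Call a random variable $\xi$ *small* if, for each fixed $p$, we have $\|\xi\|_{L^q}\le K_p\sqrt{q/n}$ for $2\le q\le pn$.

**Lemma 3.4 (One window).** Fix $L$, $N$ and $\mathbf F$. Let $U$ be $\mathcal F_0$-measurable with $\|U\|_F\le1$, and let $U^+=\mathcal P_{\mathbf F}(U)$. Define the overlaps $M_b=C_0^\top I_bU$ and $M_b^+=C_\ell^\top I_bU^+$, and put $\mathbf M=(M_b)_b$. Then

$$
M_b^+=\frac1{N-1}\sum_{b'\ne b}\Psi_{\mathbf F}(M_{b'})+\xi_b,\qquad
\|U^+\|_F\le\sqrt{\frac{N\operatorname{en}(\mathbf F)}{\bar\kappa_k}}+K|\mathbf M|+\xi',
$$

where $|\xi|$ and $\xi'\ge0$ are small. Moreover, $\mathbb E[\xi\mid\mathcal F_0]=\mathcal B(z_0)\mathbf M$ for a linear map $\mathcal B(z_0)$ with $\|\mathbb E\mathcal B\|=O(1/n)$ and $\mathbb E\|\mathcal B\|^2=O(1/n)$. Neither $\mathcal B$ nor the constants depend on $U$.

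The total gain in Algorithm 1 is exactly $\Pi$. When $\alpha\rho_V>1$, long walks make the square-root term as small as we wish. Normalization then amplifies weak overlaps, while $\Pi$ removes every error that is not along a symmetry.

If $V$ is rigid, only the sign can go wrong, and this has probability $e^{-cn}$ per window. If $V$ is soft, the overlap wanders in $\mathcal E$ with steps of order $n^{-1/2}$. We show that its average bias is $O(1/n)$ per window, so it stays aligned for order $n$ windows.

## 4 Lower Bounds

The next two theorems apply to all decoders. The first shows that the threshold in Theorem 3.2 is exact.

**Theorem 4.1.** Suppose Assumption 2.1 holds and $\alpha\rho_V<1$. For every $\epsilon>0$ there is $K_\epsilon$ such that $T_\epsilon(v)\le K_\epsilon n$ for all unit $v\in V$.

In this regime the observations have only bounded divergence from pure noise on windows of length $O(n)$. Calibration adds $O(n)$ units of information, and continued decoding would use this up at a constant rate.

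**Theorem 4.2.** Suppose Assumption 2.1 holds. For every unit $v$ and $t\ge1$, we have $R_t(v)\le e^{Kn}/\sqrt t$. If $v$ lies in a soft component, then $R_t(v)\le Kn/\sqrt t$.

The proof uses the fact that replacing $(C_t,x_t)$ by $(C_tQ^\top,Qx_t)$, with $Q$ orthogonal, leaves $y_t$ unchanged. A sign flip can be hidden within one drift time at a divergence cost of $O(n)$. A continuous symmetry lets it be spread over $n^2$ steps at a cost of $O(1)$.

The frozen decoder $C_0^\top y_t$ has correlation at least $ca^t$ in every direction, which gives a lifetime of order at least $n$. Together, these bounds prove the classification.

**Corollary 4.3.** Suppose Assumption 2.1 holds and $V$ is a component with $\alpha\rho_V\ne1$. For every sufficiently small fixed $\epsilon>0$ and every unit $v\in V$,

$$
T_\epsilon(v)=\begin{cases}
\Theta(n),&\alpha\rho_V<1,\\
\Theta(n^2),&\alpha\rho_V>1\text{ and }V\text{ is soft},\\
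e^{\Theta(n)},&\alpha\rho_V>1\text{ and }V\text{ is rigid}.
\end{cases}
$$

## 5 Accuracy under Slow Drift

For slow drift, a few block power steps (Hardt and Price, 2014) turn the output of Algorithm 1 into an accurate estimate of the observer, in the original latent coordinates.

**Theorem 5.1.** Under Assumption 2.1, there are $\alpha_0,K_1$ depending only on $(A,\Sigma_w)$ for which the following holds. Let $\alpha\ge\alpha_0$ and $t/n\to\infty$. Assume $t=o(n^2)$ if $V$ is soft, and $\log t=o(n)$ if $V$ is rigid. With $O(n^2)$ operations beyond Algorithm 1, one can compute $\hat C_t$ such that

$$
\limsup_{n\to\infty}\mathbb E\|\hat C_t-C_t\Phi\|_F^2\le K_1\alpha^{-1/2}.
$$

For every estimator, the lower limit of this risk is at least $\alpha^{-1/2}/K_1$, even if $x_1,\dots,x_t$ are revealed.

## 6 Examples

Let $r=2$, $A=\phi O$ and $\Sigma_w=\theta(1-\phi^2)I$, where $O$ is orthogonal, $\theta>0$ and $0<\phi<1$. Then $\Gamma_h=\theta\phi^{|h|}O^h$, and every component has strength $\theta^2(1+\phi^2)/(1-\phi^2)$. The critical drift time is

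$$
\tau_*=\frac n{\theta^2}\cdot\frac{1-\phi^2}{1+\phi^2}.
$$

Persistent dynamics therefore tolerate faster drift at the same signal power.

If $O$ is a rotation, all components are soft and the lifetime above the threshold is $\Theta(n^2)$. If $O$ is a reflection, its two eigenlines are rigid and the lifetime is $e^{\Theta(n)}$. The two systems have the same threshold and the same distribution of each $y_t$.

## 7 Conclusions and Future Directions

In model (1), the strength of a component decides whether adaptation can extend its lifetime beyond the drift time. Its symmetries decide by how much. The critical case $\alpha\rho_V=1$, the exact limiting accuracy, and the constants in the lifetimes remain open. The constants in Algorithm 1 are large near the threshold, and we have not evaluated it numerically. Nonlinear dynamics and non-isotropic noise or drift are natural next cases.

## References

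- Abbe, Massoulié, Montanari, Sly, Srivastava (2018). Group synchronization on grids. *Math. Stat. Learn.*
- Baik, Ben Arous, Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Bienstock, Jeong, Shukla, Yun (2022). Robust streaming PCA. *NeurIPS*.
- Degenhart et al. (2020). Stabilization of a brain–computer interface via the alignment of low-dimensional spaces of neural activity. *Nat. Biomed. Eng.*
- Du, Hu, Lepsveridze (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
- Evans, Høegh-Krohn (1978). Spectral properties of positive maps on C\*-algebras. *J. London Math. Soc.*
- Gallego et al. (2020). Long-term stability of cortical population dynamics underlying consistent behavior. *Nat. Neurosci.*
- Ghasemian, Zhang, Clauset, Moore, Peel (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*.
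- Hardt, Price (2014). The noisy power method. *NeurIPS*.
- Hopkins, Steurer (2017). Efficient Bayesian estimation from few samples. *FOCS*.
- Janson (1997). *Gaussian Hilbert Spaces*.
- Karpowicz et al. (2025). Stabilizing brain–computer interfaces through alignment of latent dynamics. *Nat. Commun.*
- Lang (2002). *Algebra*.
- Marks, Goard (2021). Stimulus-dependent representational drift in primary visual cortex. *Nat. Commun.*
- Mermin, Wagner (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.*
- Narayanamurthy, Vaswani (2018). Nearly optimal robust subspace tracking. *ICML*.
- Nonnenmacher, Turaga, Macke (2017). Extracting low-dimensional dynamics from multiple large-scale neural population recordings by learning to predict correlations. *NeurIPS*.
- Perry, Wein, Bandeira, Moitra (2018). Optimality and sub-optimality of PCA I. *Ann. Statist.*
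- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Rule, O'Leary (2022). Self-healing codes. *PNAS*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*.
- Wilson et al. (2025). Long-term unsupervised recalibration of cursor-based intracortical brain–computer interfaces using a hidden Markov model. *Nat. Biomed. Eng.*
- Yang, Sen, Lu (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
- Zhang, Talebi, Li (2024). Learning low-dimensional latent dynamics from high-dimensional observations: non-asymptotics and lower bounds. *ICML*; arXiv:2405.06089.

## A Upper Bounds for Walk-Track — Proof of Theorem 3.2

We use two standard Gaussian inequalities. First, for $g\sim\mathcal N(0,I/n)$, locally Lipschitz $f$ and $q\ge2$ (Pisier, 1986),

$$
\|f(g)-\mathbb Ef(g)\|_{L^q}\le2\sqrt{q/n}\,\big\||\nabla f(g)|\big\|_{L^q}. \tag{3}
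$$

Second, the maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation (Janson, 1997, Chapter 10). For $\ell\ge\tau$, the canonical correlations of $z_0$ and $z_\ell$ are at most $1/2$. Hence, for square-integrable $f$ and $i\le j$,

$$
\big\|\mathbb E[f(z_{j\ell})\mid\mathcal F_{i\ell}]-\mathbb Ef\big\|_{L^2}\le2^{-(j-i)}\|f-\mathbb Ef\|_{L^2}. \tag{4}
$$

A small variable satisfies $\mathbb E\xi^2=O(1/n)$. Markov's inequality with $q$ proportional to $n$ also gives $\mathbb P(|\xi|>\delta)\le e^{-c_\delta n}$ for each fixed $\delta>0$.

**Step 1: Choice of parameters.** Choose $L\ge1$ so that $\lambda=\alpha(1-\frac1{2L})$ satisfies $\lambda\rho_V>1$. Since $\mathcal K\succeq0$, Jensen's inequality gives

$$
\kappa_k\ge a^{4\ell}\,\frac\ell n\left(\frac{\mathbf 1^\top\mathcal K\mathbf 1}{n\ell}\right)^{k-1},
\qquad
\frac{\mathbf 1^\top\mathcal K\mathbf 1}{n\ell}\to\alpha\Big(1-\frac{1-e^{-2L}}{2L}\Big)>\lambda .
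$$

For $k\le k_*+p_*$, we have $\prod_{i\le k}(1-i/N)\ge\frac12$. Thus $\bar\kappa_k\ge\frac14e^{-4L}\lambda^k$. Also,

$$
\operatorname{en}(\mathbf F_w)\le\|\Theta_w\|^2\rho_V^{-2k_*}\operatorname{tr}\big(\Psi_V^{k_*}(I)\big)\le d\|\Theta_w\|^2\rho_V^{-k_*}.
$$

The square-root terms in Lemma 3.4 therefore sum over $w$ to at most $K(k_*+p_*)(\lambda\rho_V)^{-k_*/2}$, with $K$ independent of $k_*$. Choose $k_*$ to make this at most $1/4$.

The gain of the appended filter fixes $\mathcal E$ pointwise, because

$$
\rho_V^{-1}\sum_h\Gamma_hQ\Phi P\gamma_h^\top=Q\Phi P\qquad(Q\in\mathcal C).
$$

Consequently $\sum_w\Psi_{\mathbf F_w}=\Pi$.

**Step 2: The overlap stays away from zero.** Put $\mathbf M_j=(C_{j\ell}^\top I_bU_j)_b$, and let $\beta_j$ be the denominator used in forming $U_j$. Lemma 3.4 and stationarity give

$$
\beta_{j+1}\mathbf M_{j+1}=\mathcal T\mathbf M_j+\xi_{j+1},\qquad \beta_{j+1}\le\tfrac14+K_0|\mathbf M_j|+\xi'_{j+1}. \tag{5}
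$$

Here the errors are small uniformly in $j$, and $\mathcal T=\frac{\mathbf 1\mathbf 1^\top-I}{N-1}\otimes\Pi$. This symmetric map is the identity on $\mathcal E_*=\{(M,\dots,M):M\in\mathcal E\}$ and has norm at most $1/4$ on $\mathcal E_*^\perp$.

Let $e_*=N^{-1/2}(\Phi P,\dots,\Phi P)$. By (3), we have $\beta_0\mathbf M_0=N^{-1/2}e_*+\xi_0$ and $\beta_0\le1+\xi_0'$, again with small errors. Define

$$
\mu=\min\Big\{\frac1{4K_0},\frac1{2\sqrt N}\Big\},\qquad
\Omega_j=\{|\xi_i|+\xi_i'\le\mu/16\text{ for all }i\le j\}.
$$

Then $\mathbb P(\Omega_j^c)\le(j+1)e^{-cn}$. We claim that on $\Omega_j$,

$$
\mathbf M_j=m_j(e_j+f_j),\qquad m_j\ge\mu,\qquad |f_j|\le1,
$$

where $e_j\in\mathcal E_*$ is a unit vector and $f_j\perp\mathcal E_*$. This holds for $j=0$, with $|f_0|+|e_0-e_*|\le K|\xi_0|$. For the induction step, $|\xi_{j+1}|\le m_j/8$ and (5) give

$$
m_{j+1}\ge\frac{7m_j/8}{3/8+2K_0m_j}\ge\mu,\qquad
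|f_{j+1}|\le\frac12|f_j|+\frac2\mu|\xi_{j+1}|\le1.
$$

The second recursion also shows that $\mathbb E[\mathbf 1_{\Omega_j}|f_j|^2]\le K/n$ for all $j$.

**Step 3: The direction moves slowly.** If $V$ is rigid, then $\mathcal E_*$ is a line. Since $|\xi_{j+1}|<m_j$, the sign never changes, and $e_j=e_*$ on $\Omega_j$.

Now let $V$ be soft and $j\le n$. Set $e_{-1}=e_*$, and set $e_j=e_{j-1}$ outside $\Omega_j$. Then $e_j$ is $\mathcal F_{j\ell}$-measurable, and $|e_j-e_{j-1}|\le K|\xi_j|$ everywhere.

Put $u(e)=e_*-\langle e_*,e\rangle e$. Let $\mathcal B_j$ be the sum over $w$ of the maps $\mathcal B(z_{j\ell})$ in Lemma 3.4. Expanding the normalization of $e_{j+1}$ to first order gives

$$
\begin{aligned}
\mathbb E\langle e_{j+1}-e_j,e_*\rangle
&=\mathbb E\big[\mathbf 1_{\Omega_j}\langle u(e_j),\xi_{j+1}\rangle/m_j\big]+O(1/n)\\
&=\mathbb E\big[\mathbf 1_{\Omega_j}\langle u(e_j),\mathcal B_j(e_j+f_j)\rangle\big]+O(1/n)\\
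&=\mathbb E\langle u(e_j),(\mathcal B_j-\mathbb E\mathcal B_j)e_j\rangle+O(1/n).
\end{aligned}
$$

In the first line the remainder is at most $K(|\xi_{j+1}|+\xi'_{j+1})^2$, including on $\Omega_j\setminus\Omega_{j+1}$. The second line conditions on $\mathcal F_{j\ell}$. The third uses Cauchy–Schwarz and the bounds on $f_j$, $\mathcal B_j$ and $\mathbb P(\Omega_j^c)$.

Let $W_i=u(e_i)e_i^\top$. Then $W_{-1}=0$ and $\|W_i-W_{i-1}\|_{L^2}\le K/\sqrt n$. By telescoping and (4), the last expectation has absolute value

$$
\Big|\sum_{i=0}^j\mathbb E\big\langle W_i-W_{i-1},\,\mathbb E[\mathcal B_j\mid\mathcal F_{i\ell}]-\mathbb E\mathcal B_j\big\rangle\Big|
\le\frac Kn\sum_{i=0}^j2^{-(j-i)}=O(1/n).
$$

Summing over windows gives $\mathbb E|e_j-e_*|^2=2-2\mathbb E\langle e_j,e_*\rangle\le K(j+1)/n$.

**Step 4: Decoding.** Sum the overlaps over groups. On $\Omega_j$,

$$
C_{j\ell}^\top U_j=g_j(\Phi P+\Delta_j),\qquad \mu\le g_j=\sqrt N\,m_j\le\sqrt N\|C_{j\ell}\|, \tag{6}
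$$

where $\|\Delta_j\|_F\le|e_j-e_*|+|f_j|$. So $\mathbb E[\mathbf 1_{\Omega_j}\|\Delta_j\|_F^2]$ is at most $K/n$ in the rigid case. In the soft case it is at most $K(j+1)/n$ for $j\le n$.

Let $t=j\ell+s$ with $s\in[\ell]$. Given $\mathcal F_{j\ell}$ and $x_t$, the mean of $U_j^\top y_t$ is $a^sU_j^\top C_{j\ell}x_t$. Hence

$$
\mathbb E[(v^\top\hat x_t)(v^\top x_t)]\ge a^s\Big(\mu\,v^\top\Gamma_0v-K\|\mathbf 1_{\Omega_j}\Delta_j\|_{L^2}-K\,\mathbb P(\Omega_j^c)^{1/2}\Big).
$$

For small enough $c$, this is bounded below by a positive constant throughout the stated time ranges. Since $\mathbb E(v^\top\hat x_t)^2\le K$, the correlation bound follows.

Multiplication by $H_b$ takes $O(n\ell)$ operations, using forward and backward recursions for $\sum_{t\ne s}a^{|s-t|}y_tW_t$. Applying a filter takes $O(\ell^2)$ operations. The number of terms in (2) does not depend on $n$, so the cost per time step is $O(n)$. ∎

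**Proof of Remark 3.3.** Lemma 3.4 holds for the true system with the nominal filters. The constants in its proof are locally uniform in $(A,\Sigma_w)$. The energies are unchanged, and the total gain becomes $\Pi+O(\delta_0)$. This adds $O(\delta_0)m_j$ to the error in (5), and inexact initialization adds $O(\delta_0)$ to the initial errors. For small $\delta_0$, the total error remains below $m_j/8$, so the induction holds. We obtain $\|\mathbf 1_{\Omega_j}\Delta_j\|_{L^2}\le K(\delta_0+n^{-1/2})$, and Step 4 applies. ∎

### A.1 Proof of Lemma 3.4

Call $\omega\ge0$ *moderate* if $\|\omega\|_{L^{pn}}=O(1)$ for each fixed $p$. By Hölder's inequality, products of moderate variables are moderate, and a moderate variable times a small one is small. A moderate variable is also at most a constant plus a small variable, since

$$
\big\|\omega\mathbf 1\{\omega>e\|\omega\|_{L^n}\}\big\|_{L^q}\le\|\omega\|_{L^{2q}}\,e^{-n/(2q)}\le\|\omega\|_{L^{2q}}\sqrt{q/n}.
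$$

Let $X\in\mathbb R^{\ell\times r}$ have rows $x_s^\top$. Write $Y=\bar Y+\eta$, where $\bar Y$ has columns $\bar y_s=C_sx_s$. We use Lemmas A.1 and A.2 below.

**Step 1: Decomposition.** Grouping (2) by $b_0$ gives $U^+=\sum_b\mathcal R_b(n^{-1/2}Y^\top I_bU)$. The linear map $\mathcal R_b$ involves no sensor of group $b$, and $I_b\mathcal R_b=0$. Its argument is

$$
n^{-1/2}Y^\top I_bU=n^{-1/2}D_{\rm in}XM_b+\vartheta_b+\zeta_b,
$$

where $\vartheta_b$ has rows $n^{-1/2}x_s^\top(C_s-a^sC_0)^\top I_bU$ and $\zeta_b=n^{-1/2}\eta^\top I_bU$.

Condition on $\mathcal F_0$, on $X$, and on the observer rows and noise of all other groups. Then $\mathcal R_b$ and $C_\ell^\top I_{b'}\mathcal R_b$ are fixed, while $\vartheta_b$ and $\zeta_b$ are centered Gaussian. The conditional mean of $\|\vartheta_b\|_F^2$ is at most $\|X\|_F^2/n^2$, so $\|\vartheta_b\|_F$ is small. The conditional covariance of $\zeta_b$ is at most $n^{-1}\|I_bU\|_F^2\,I$.

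By Lemma A.1, $\|C_\ell\|\|\mathcal R_b\|$ is moderate. The overlap $M^+_{b'}$ has fixed dimensions, so the contributions of $\vartheta_b$ and $\zeta_b$ to it are small. They also have mean zero given $\mathcal F_0$.

**Step 2: The signal.** The remaining contribution is $\mathcal G_{b'b}(M_b)$, where

$$
\mathcal G_{b'b}(M)=C_\ell^\top I_{b'}\mathcal R_b(n^{-1/2}D_{\rm in}XM).
$$

By Lemma A.1, $\|\mathcal G_{b'b}-\mathbb E\mathcal G_{b'b}\|$ is small. To compute the mean, note that the groups are independent given $X$, and

$$
\mathbb E[(H_b)_{st}\mid X]=\frac{n_b}{n^2}\Lambda_{st}^2\,x_s^\top x_t,\qquad
\mathbb E[C_\ell^\top I_by_t\mid X]=\frac{n_b}n\,a^{\ell-t}x_t.
$$

Up to a factor $1+O(1/n)$, each sequence of groups therefore contributes

$$
\frac1{\bar\kappa_k(Nn)^k}\sum_{s,t\in[\ell]^k}\omega_{\rm path}\;\mathbb E\big[x_{t_k}x_{s_k}^\top\cdots x_{t_1}x_{s_1}^\top\big]MF^1_{t_1-s_1}\cdots F^k_{t_k-s_k},
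$$

with $\omega_{\rm path}$ as in Lemma A.2. Expand the expectation over pairings by Wick's formula. By Lemma A.2(a), all pairings other than $\{s_i,t_i\}_{i\le k}$ contribute $O(1/n)$. By part (b), that pairing contributes $N^{-k}(\kappa_k/\bar\kappa_k)\Psi_{\mathbf F}(M)+O(1/n)$.

There are $(N-2)\cdots(N-k)$ sequences from $b$ to $b'\ne b$. Thus

$$
\mathbb E\mathcal G_{b'b}=\frac{\Psi_{\mathbf F}}{N-1}+O(1/n),\qquad \mathcal G_{bb}=0.
$$

This proves the overlap formula. The statement about $\mathcal B$ follows by taking its off-diagonal blocks to be $\mathbb E[\mathcal G_{b'b}\mid z_0]-\Psi_{\mathbf F}/(N-1)$ and its diagonal blocks to be zero.

**Step 3: The noise.** Let $\mathcal R_b^0$ be $\mathcal R_b$ with $Y$ replaced by $\eta$. We claim that

$$
n^{-1}\mathbb E\|\mathcal R_b^0\|_F^2=\operatorname{en}(\mathbf F)/\bar\kappa_k+O(1/n). \tag{7}
$$

Expand the square as a sum over two walks, with groups $b_i,b_i'$ and times $s_i,t_i,s_i',t_i'$. They share the input time and the output sensor, so $s_1'=s_1$ and $b_k'=b_k$. A nonzero expectation requires $t_k'=t_k$ and the same set of interior groups in both walks. For pure noise,

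$$
\mathbb E[(H_b)_{st}(H_b)_{s't'}]=\frac{n_b}{n^2}\Lambda_{st}^2\big(\mathbf 1\{(s',t')=(s,t)\}+\mathbf 1\{(s',t')=(t,s)\}\big).
$$

Each resulting term identifies the primed time symbols bijectively with the unprimed ones. Its prefactor is $(1+O(1/n))\bar\kappa_k^{-2}(Nn)^{-k}$. The primed filters induce a second pairing of the unprimed symbols.

By Lemma A.2(a), the term is $O(1/n)$ unless the two pairings agree. If they agree, then $s_1'=s_1$ forces $t_1'=t_1$ as symbols. This forces $b_1'=b_1$ and $s_2'=s_2$, and by induction the walks coincide. By Lemma A.2(b), each of the $(N-1)\cdots(N-k)$ group sequences then contributes $\bar\kappa_k^{-2}N^{-k}\kappa_k\operatorname{en}(\mathbf F)+O(1/n)$. This proves (7).

Now replace the factors $Y$ by $\eta$ one at a time. Bound each difference using the Frobenius norm of $n^{-1/2}\bar Y$ and the operator norms of the other factors. This shows that $\|\mathcal R_b-\mathcal R_b^0\|_F$ is moderate. With (7) and Lemma A.1, we get

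$$
n^{-1/2}\|\mathcal R_b\|_F\le\sqrt{\operatorname{en}(\mathbf F)/\bar\kappa_k}+\text{small}.
$$

Applying (3) conditionally to $\zeta_b$ gives

$$
\|\mathcal R_b\zeta_b\|_F\le\|I_bU\|_F\sqrt{\operatorname{en}(\mathbf F)/\bar\kappa_k}+\text{small}.
$$

The term $\|\mathcal R_b\vartheta_b\|_F$ is small. The signal term has norm at most $n^{-1/2}\|\mathcal R_b\|\|X\|\|M_b\|_F$, which is at most $K\|M_b\|_F$ plus a small variable. Sum over $b$ and use $\sum_b\|I_bU\|_F\le\sqrt N$. ∎

### A.2 Supporting Details

The next two lemmas hold for any window length $\ell=\Theta(n)$. Collect $C_0$, the $Z_t$, and suitably scaled versions of $x_0,w_t,\eta_t$ into one vector $g\sim\mathcal N(0,I/n)$. Call a matrix-valued polynomial $f(g)$ *tame* if both $\|f\|$ and the norm of its derivative are moderate. The derivative is measured from the Euclidean norm to the Frobenius norm.

**Lemma A.1.** The matrices $C_t$, $n^{-1/2}X$, $n^{-1/2}\eta$ and $n^{-1/2}\bar Y$ are tame, and $n^{-1/2}\|\bar Y\|_F$ is moderate. Deterministic matrices of bounded norm are tame. Tameness is preserved by sums, products, transposes, Kronecker products with $I_d$, and entrywise products with $\Lambda$ or $\Lambda+I$. If $f$ is tame, then $\|f\|$, $\|f\|_F$ and each entry of $f$ differ from their means by small variables.

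*Proof.* The first three matrices are linear in $g$ with bounded derivative. For $X$, this uses $\sum_h\|\Gamma_h\|<\infty$. The norms $\|C_t\|_F$, $n^{-1/2}\|X\|_F$ and $n^{-1/2}\|\eta\|$ have bounded means, so they are moderate by (3). So is $\max_{t\le\ell}\|C_t\|_F$, since $\ell^{1/n}=O(1)$.

Next, $\|\bar Y\|_F\le\max_t\|C_t\|_F\|X\|_F$. The product rule gives

$$
\|d\bar Y\|_F\le|dg|\,\|X\|_F+\max_t\|C_t\|_F\,\|dX\|_F,
$$

which proves the statements about $\bar Y$.

The closure properties follow from the product rule and Schur's inequality. The latter states that $\|G\circ W\|\le\|W\|$ when $G\succeq0$ has unit diagonal, and it applies to $G=I$ and $G=\Lambda+I$. The last statement follows from (3). ∎

A filter acts with operator norm at most $\sum_h\|F_h\|$, and $\bar\kappa_k$ is bounded below. Hence $\mathcal R_b$, $\mathcal R_b^0$ and $\mathcal G_{b'b}$ are tame.

**Lemma A.2.** Fix $k$, and let sums run over $s,t\in[\ell]^k$. Let $\pi_0$ be the pairing $\{s_i,t_i\}_{i\le k}$ of the $2k$ symbols.

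(a) Suppose $\pi\ne\pi_0$ is another pairing and $\|f(s,t)\|\le K\prod_{\{u,u'\}\in\pi_0\cup\pi}e^{-c|u-u'|}$. Then $n^{-k}\sum f=O(1/n)$.

(b) Let $\varphi$ decay exponentially on $\mathbb Z^k$, and let $\omega_{\rm path}=a^{2s_1}a^{2(\ell-t_k)}\prod_{i<k}\Lambda_{t_is_{i+1}}^2$. Then
$$
n^{-k}\sum\omega_{\rm path}\,\varphi(t-s)=\kappa_k\sum_h\varphi(h)+O(1/n).
$$
For the cyclic weight $\prod_{i\le k}\mathcal K_{t_is_{i+1}}$ with $s_{k+1}=s_1$, the same holds with $\operatorname{tr}[(\mathcal K/n)^k]$ in place of $\kappa_k$.

*Proof.* In (a), the graph $\pi_0\cup\pi$ has at most $k-1$ connected components. Summing along a spanning tree of each gives $O(\ell^{k-1})$.

In (b), fix $h=t-s$. The endpoints of the window and the zero diagonal of $\Lambda$ affect $O((1+|h|)n^{k-1})$ values of $t$. For the remaining values, replacing $s$ by $t$ in the powers of $a$ changes the weight by $O(|h|/n)$. Now sum against $\varphi(h)$. ∎

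**Proof of Lemma 3.1.** (a) Let $S(\omega)=\sum_h\gamma_he^{-ih\omega}\succeq0$. Then

$$
\langle M,\Psi_V(M)\rangle=\frac1{2\pi}\int_0^{2\pi}\|S^{1/2}MS^{1/2}\|_F^2\,d\omega\ge0.
$$

So the eigenvalues of $\Psi_V$ lie in $[0,\rho_V]$, and $P=\lim_k\rho_V^{-k}\Psi_V^k(I)\succeq0$ exists. It satisfies $\Psi_V(P)=\rho_VP$.

Cauchy–Schwarz gives $\|\Psi_V^k(M)\|\le\|\Psi_V^k(I)\|\|M\|$. Taking $M$ to be a top eigenvector shows that $P\ne0$. If $Pu=0$, then $\sum_h|P^{1/2}\gamma_h^\top u|^2=0$, so $\ker P$ is invariant under all $\gamma_h$. Minimality gives $P\succ0$, and we rescale $P$.

(b) The space $\mathcal E$ is invariant under left multiplication by $\mathcal C$, which is closed under transposition. Hence $\Pi$ commutes with these multiplications. Write $\Pi(M)=\sum_{i,j}G_{ij}ME_{ij}$, where the $E_{ij}$ are the $d\times d$ matrix units. This representation is unique, so every $G_{ij}$ commutes with $\mathcal C$.

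A unital real matrix algebra closed under transposition equals its double commutant (Lang, 2002, Chapter XVII). Apply this to the algebra generated by the $\Gamma_h$, which contains $I$ because $\Gamma_0\succ0$. Each $G_{ij}$ is then a linear combination of nonempty words.

(c) By minimality, a symmetric matrix commuting with all $\gamma_h$ is scalar.

Let $V$ be rigid and $Q\in\mathcal C$. The matrix $Q\Phi\Phi^\top-\Phi\Phi^\top Q^\top$ is skew-symmetric and lies in $\mathcal C$, so it annihilates $\Phi$. Thus $Q\Phi=\Phi G$ with $G=\Phi^\top Q^\top\Phi=G^\top$. Since $G$ commutes with all $\gamma_h$, it is scalar.

Let $V$ be soft, and take a skew-symmetric $J_0\in\mathcal C$ with $J_0\Phi\ne0$. Write $J_0\Phi=\Phi G+W$ with $\Phi^\top W=0$. Then $G$ is skew-symmetric, and $G^\top G$ and $W^\top W$ commute with all $\gamma_h$, so they are scalar. If $G\ne0$, rescale so that $G^2=-I$ and set $J=\pi\Phi G\Phi^\top$. Otherwise rescale so that $W^\top W=I$ and set $J=\pi(W\Phi^\top-\Phi W^\top)$. In both cases $J\in\mathcal C$, and $-J^2/\pi^2$ is the orthogonal projection onto a subspace containing $V$. So $e^J$ equals $-I$ on that subspace and $I$ on its complement. ∎

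## B Lower Bounds — Proofs of Theorems 4.1 and 4.2

### B.1 Proof of Theorem 4.1

Reveal the state and observer processes on $V^\perp$, and subtract their contribution from $y_t$. They are independent of everything else, so we may assume $V=\mathbb R^r$. Let $\ell=\lceil Ln\rceil$, with $L\ge1$ to be chosen. Let $\mathbb Q$ be the law of the pure noise matrix $\eta\in\mathbb R^{n\times\ell}$.

**Step 1: Without calibration, the divergence is bounded.** Let $\bar Y'$ be an independent copy of $\bar Y$. The likelihood ratio of $Y$ against $\mathbb Q$ is

$$
\mathcal L(Y)=\mathbb E'\exp\big(\langle\bar Y',Y\rangle-\|\bar Y'\|_F^2/2\big).
$$

Let $\Sigma=(\Gamma_{t-s})_{t,s\in[\ell]}$, and define

$$
H=\tfrac1n(\Lambda+I)\circ(\bar Y^\top\bar Y),\qquad W=\Sigma^{1/2}(H\otimes I_r)\Sigma^{1/2}\succeq0.
$$

Given $\bar Y$ and the latent path $x'$ of the copy, $\langle\bar Y,\bar Y'\rangle$ is centered Gaussian with variance $x'^\top(H\otimes I_r)x'$. When $\|W\|<1$, Jensen's inequality therefore gives

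$$
\mathbb E_\eta\log\mathcal L(Y)\le\log\mathbb E'e^{\langle\bar Y,\bar Y'\rangle}
=-\tfrac12\log\det(I-W)\le\frac{\operatorname{tr}W}{2(1-\|W\|)}. \tag{8}
$$

To bound $\|W\|$, let $\bar H=\mathbb E[H\mid X]=n^{-1}\mathcal K\circ XX^\top$, and define $\bar W\succeq0$ from $\bar H$ in the same way. The entries of $C_s^\top C_t$ have variance $O(1/n)$, so $\mathbb E\|H-\bar H\|_F^2=O(1/n)$. For fixed $k$, Wick's formula and Lemma A.2 give

$$
\begin{aligned}
\mathbb E\operatorname{tr}\bar W^k
&=n^{-k}\sum_{s,t}\prod_i\mathcal K_{t_is_{i+1}}\;
\mathbb E\operatorname{tr}(x_{t_k}x_{s_k}^\top\cdots x_{t_1}x_{s_1}^\top)\,
\operatorname{tr}(\Gamma_{t_k-s_k}\cdots\Gamma_{t_1-s_1})\\
&=\operatorname{tr}[(\mathcal K/n)^k]\;\operatorname{tr}\Big[\Big(\sum_h\Gamma_h\otimes\Gamma_h\Big)^k\Big]+O(1/n).
\end{aligned}
$$

Since $\operatorname{tr}\mathcal K=\ell$ and $\|\mathcal K\|\le(1+a^2)/(1-a^2)=\tau+o(1)$, this is at most $L\alpha^{k-1}r^2\rho_V^k+o(1)$. Take $k$-th roots, let $n\to\infty$, and then let $k\to\infty$. We obtain $\limsup\mathbb E\|W\|\le\alpha\rho_V<1$.

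The matrix $W$ is tame, so $\|W\|\le(1+\alpha\rho_V)/2$ outside an event of probability $e^{-cn}$. Off that event, use (8) and $\mathbb E\operatorname{tr}W=O(1)$. On it, use $\log\mathcal L(Y)\le\|Y\|_F^2/2$ and Cauchy–Schwarz. Thus $\mathrm{KL}(\mathbb P_Y\|\mathbb Q)=O(1)$ for each fixed $L$.

**Step 2: Calibration adds $O(n)$.** From here on, $K$ does not depend on $L$. Put $\tilde C_t=C_t-a^tC_0$ and $\tilde x_t=x_t-A^tx_0$. These processes are independent of $z_0$. Conditioning on them and comparing Gaussian means gives

$$
I(z_0;Y)\le\frac12\sum_{t\le\ell}\mathbb E|C_tx_t-\tilde C_t\tilde x_t|^2
\le\sum_{t\ge1}\big(a^{2t}\operatorname{tr}\Gamma_0+\mathbb E|A^tx_0|^2\big)\le Kn.
$$

By the chain rule, for large $n$,

$$
\sum_{t\le\ell}\mathbb E\,\mathrm{KL}\big(\mathbb P_{y_t\mid\mathcal D_{t-1}}\|\mathcal N(0,I)\big)=\mathrm{KL}(\mathbb P_Y\|\mathbb Q)+I(z_0;Y)\le Kn.
$$

Let $\lambda_t=\|\mathbb E[\bar y_t\bar y_t^\top\mid\mathcal D_{t-1}]\|$. Along a top eigenvector, $y_t$ has conditional second moment $1+\lambda_t$. The Gaussian maximizes entropy for a given second moment, so the $t$-th divergence is at least $\frac12(\lambda_t-\log(1+\lambda_t))$. By convexity,

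$$
\frac1\ell\sum_{t\le\ell}\mathbb E\lambda_t\le K/\sqrt L. \tag{9}
$$

**Step 3: New observations carry little information about the state.** Let $\check x_t=\mathbb E[x_t\mid\mathcal D_t]$ and $u=x_t-A\check x_{t-1}$. Write $\mathbb E_*$ for expectation over $(u,\bar y_t)$ given $\mathcal D_{t-1}$, so that $\mathbb E_*u=0$. With $y\sim\mathcal N(0,I)$, Bayes' rule gives

$$
\mathbb E\big[|\check x_t-A\check x_{t-1}|\;\big|\;\mathcal D_{t-1}\big]
=\mathbb E_y\Big|\mathbb E_*\big[u\,(e^{\langle\bar y_t,y\rangle-|\bar y_t|^2/2}-1)\big]\Big|.
$$

For $b\ge1$, split the inner expectation using $\chi=\mathbf 1\{|u|\le b,\ |\bar y_t|\le b\}$. The part with $1-\chi$ has overall mean at most $2\mathbb E[|u|(1-\chi)]\le K/b$.

For the part with $\chi$, let primes denote a conditionally independent copy. Its second moment over $y$ is

$$
\mathbb E_*\big[\chi\chi'\langle u,u'\rangle(e^{\langle\bar y_t,\bar y_t'\rangle}-1)\big]
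\le b^2e^{b^2}\,\mathbb E_*\big[\chi'|\langle\bar y_t,\bar y_t'\rangle|\big]\le b^3e^{b^2}\lambda_t^{1/2}.
$$

Now use $\check x_t=A^tx_0+\sum_{s=1}^tA^{t-s}(\check x_s-A\check x_{s-1})$. Stability, Jensen's inequality and (9) give

$$
\frac1\ell\sum_{t\le\ell}\mathbb E|\check x_t|\le K\Big(\frac1\ell+\frac1b+b^{3/2}e^{b^2/2}L^{-1/8}\Big).
$$

The right side can be made arbitrarily small by choosing $b$ and then $L$. Finally, $\mathbb E|\check x_t|^2\le K(\mathbb E|\check x_t|)^{1/2}$, because third moments are bounded. Hence $R_t(v)<\epsilon$ for some $t\le\ell$. ∎

### B.2 Proof of Theorem 4.2

For an orthogonal $Q\in\mathcal C$, write $Qz=(CQ^\top,Qx)$. Such a $Q$ commutes with $A=\Gamma_1\Gamma_0^{-1}$ and with $\Sigma_w=\Gamma_0-A\Gamma_0A^\top$. It therefore preserves both the transitions of $z_t$ and the observations.

**Step 1: Hidden flips erase the calibration.** Suppose $Q^2=I$ and $Qv=-v$. Fix a block length $\ell\ge\tau$. Let $p$ and $p'$ be the densities of $(z_0,y_{1:\ell},z_\ell)$ and $(z_0,y_{1:\ell},Qz_\ell)$. We claim that

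$$
R_t(v)\le K\sqrt{\ell\,e^{\mathrm{KL}(p'\|p)}/t}. \tag{10}
$$

Reveal the unordered pairs $\{z_{j\ell},Qz_{j\ell}\}$ for $j\in[k]$. Let $p_j$ and $p_j'$ be the two densities evaluated on the $j$-th block of the true trajectory. A candidate sequence has the form $(Q^{\sigma_j}z_{j\ell})_j$, with $\sigma_j\in\{0,1\}$ and $\sigma_0=0$.

By the Markov property and invariance under $Q$, its posterior weight is proportional to a product over blocks. The $j$-th factor is $p_j$ if $\sigma_j=\sigma_{j-1}$, and $p_j'$ otherwise. The posterior mean of $v^\top x_{k\ell}$ is thus

$$
v^\top x_{k\ell}\prod_{j=1}^k\frac{p_j-p_j'}{p_j+p_j'}.
$$

Put $\omega_j=4p_jp_j'/(p_j+p_j')^2\in[0,1]$. Cauchy–Schwarz gives $R_{k\ell}(v)\le K(\mathbb Ee^{-\sum_j\omega_j})^{1/2}$. Symmetrizing under $Q$, we find

$$
\bar\omega:=\mathbb E\omega_j=\int\frac{2pp'}{p+p'}\ge\int\min(p,p')\ge\tfrac12e^{-\mathrm{KL}(p'\|p)}.
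$$

The last step is the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6).

By (4), $\operatorname{Cov}(\omega_i,\omega_j)\le2^{-(j-i-1)}\bar\omega$ for $i<j$. Hence $\operatorname{Var}(\sum_j\omega_j)\le5k\bar\omega$, and Chebyshev's inequality gives

$$
\mathbb Ee^{-\sum_j\omega_j}\le\frac{20}{k\bar\omega}+e^{-k\bar\omega/2}\le\frac{22}{k\bar\omega}.
$$

Since $R_t\le1$ is nonincreasing, (10) follows.

**Step 2: A sign flip costs $O(n)$.** Take $Q=-I$ and $\ell=\lceil\tau\rceil$. Given $z_0$, the laws of $z_\ell$ and $-z_\ell$ are Gaussian with opposite means $\pm(a^\ell C_0,A^\ell x_0)$. Their common covariance is at least $cI/n$, so the expected divergence between them is $O(n)$.

Given its endpoints, the path $z_t$ is a linear function of $(z_0,z_\ell)$ plus an independent Gaussian bridge. Let $z_t'=(C_t',x_t')$ use the same bridge with endpoints $(z_0,-z_\ell)$. By convexity, the expected divergence between the two conditional observation laws is at most

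$$
\frac12\sum_{t\le\ell}\mathbb E|C_tx_t-C_t'x_t'|^2.
$$

The canonical correlations of the endpoints are at most $1/2$. So the covariance of $(z_0,-z_\ell)$ is at most three times that of $(z_0,z_\ell)$. Thus $\|C_t'\|_F$ and $|x_t'|$ have bounded second moments, and they are independent. The sum is therefore $O(n)$. The chain rule gives $\mathrm{KL}(p'\|p)\le Kn$, and (10) proves the first bound.

**Step 3: A slow rotation costs $O(1)$.** Let $V$ be soft. Take $J$ from Lemma 3.1(c), and set $Q=e^J$, $\ell=n^2$ and $z_t'=e^{tJ/\ell}z_t$. This path produces the same observations, with $z_0'=z_0$ and $z_\ell'=Qz_\ell$. It satisfies

$$
C_{t+1}'=aC_t'e^{-J/\ell}+\sqrt{1-a^2}\,Z_t',\qquad x_{t+1}'=e^{J/\ell}Ax_t'+w_t',
$$

where the innovations have their original laws. Data processing and the chain rule give

$$
\mathrm{KL}(p'\|p)\le K\ell\Big(\frac n{1-a^2}+1\Big)\|e^{J/\ell}-I\|^2\le\frac{Kn\tau}{\ell}=O(1).
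$$

Now (10) proves the second bound. ∎

## C Accuracy under Slow Drift — Proof of Theorem 5.1

Take $\alpha_0\ge1$ large enough that $\alpha\rho_V>1$ for every component. Put $m=\lceil\sqrt\alpha\,n\rceil$ and $\varepsilon=\alpha^{-1/4}$. In this section, $K_1$ denotes constants depending only on $(A,\Sigma_w)$.

**Step 1: One block.** For the block of times $1,\dots,m$, let $\hat\Sigma=YY^\top/m-I$. Let $U$ be $\mathcal F_0$-measurable with $\|U\|_F=O_{\mathbb P}(1)$. Gaussian tails and a union bound give, uniformly in $s,s'\le m$,

$$
C_s^\top C_{s'}=a^{|s-s'|}I+o_{\mathbb P}(1),\qquad C_s^\top U=a^sC_0^\top U+o_{\mathbb P}(1). \tag{11}
$$

Also $X^\top X/m\to\Gamma_0$ in probability. In $C_m^\top\hat\Sigma U$, the terms containing noise are averages of conditionally independent centered variables. Therefore

$$
C_m^\top\hat\Sigma U=a^m\Gamma_0C_0^\top U+o_{\mathbb P}(1). \tag{12}
$$

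With probability tending to one, (11) gives $\max_s\|C_s-C_m\|\le2\varepsilon$, and so $\|\bar Y-C_mX^\top\|_F\le K_1\varepsilon\sqrt m$. Standard Gaussian singular value bounds give $\|\eta\eta^\top/m-I\|+\|\eta X\|/m\le K_1\sqrt{n/m}\le K_1\varepsilon$. Thus, with probability tending to one,

$$
\|\hat\Sigma-C_m\Gamma_0C_m^\top\|\le K_1\varepsilon. \tag{13}
$$

**Step 2: Refinement.** For a fixed integer $q$, put $t_i=t-(q-i)m$ and $j=\lfloor t_0/\ell\rfloor$, where $\ell$ is the window length of Algorithm 1. Starting from $U^{(0)}=U_jP^{-1}$, compute

$$
U^{(i+1)}=a^{-m}\hat\Sigma_iU^{(i)}\gamma_0^{-1},
$$

where $\hat\Sigma_i$ uses the block $(t_i,t_{i+1}]$. Let $\hat C_t$ be $U^{(q)}$ rescaled to Frobenius norm $\sqrt d$. This takes $O(n^2)$ operations.

The output does not depend on the scale of $U^{(0)}$. For the analysis, work on $\Omega_j$, which has probability tending to one, and divide $U^{(0)}$ by $g_ja^{t_0-j\ell}$. By (6) and the assumptions on $t$, we have $C_{t_0}^\top U^{(0)}=\Phi+o_{\mathbb P}(1)$. Also $\|U^{(0)}\|_F\le K_2$, where $K_2$ may depend on $\alpha$ but not on $q$.

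Since $\Gamma_0\Phi=\Phi\gamma_0$, equation (12) gives $C_{t_i}^\top U^{(i)}=\Phi+o_{\mathbb P}(1)$ for every $i\le q$. Then (11) and (13) yield

$$
\|U^{(i+1)}-C_{t_{i+1}}\Phi\|_F\le K_1\varepsilon\|U^{(i)}\|_F+o_{\mathbb P}(1).
$$

Increase $\alpha_0$ so that $K_1\varepsilon\le1/2$, and choose $q\ge1$ with $2^{q-1}\ge K_2$. Then $\|U^{(q-1)}\|_F\le1+2\sqrt d+o_{\mathbb P}(1)$, so the final error is at most $K_1\varepsilon+o_{\mathbb P}(1)$. Rescaling at most doubles this bound. Since $\|\hat C_t\|_F=\sqrt d$, the squared errors are uniformly integrable, and the upper bound follows.

**Step 3: Optimality.** Fix a unit $v\in V$. Reveal all latent states, the history $\mathcal F_{t-m}$, and the process $C_s(I-vv^\top)$. The sensors then decouple.

For sensor $i$ and $t-m<s\le t$, the unknown $(C_sv)_i$ is Gaussian with conditional variance at most $\sigma^2=(1-a^{2m})/n$. Equality holds at $s=t$. Its mutual information with the observations is at most $\frac12\sigma^2\sum_s(v^\top x_s)^2$. By joint Gaussianity, the posterior variance at time $t$ is at least $\sigma^2\exp(-\sigma^2\sum_s(v^\top x_s)^2)$.

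Apply Jensen's inequality and sum over sensors. The risk is at least

$$
(1-a^{2m})\exp(-\sigma^2m\|\Gamma_0\|).
$$

Finally, $1-a^{2m}\ge\frac12\alpha^{-1/2}$ and $\sigma^2m\le2m^2/(n\tau)\to2$. ∎
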